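# Inaudible Topological Noise for the Weighted Graph Laplace Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectrum of the Gaussian-weighted graph Laplacian is a common signature of a sampled manifold. It is known to change little under small, localized changes of topology. We ask whether it has to change at all.

Fix any bandwidth. Call two manifolds isospectral if the largest difference between corresponding eigenvalues, over all $n$ of them, tends to zero as the sample size $n$ grows. We show that a generic submanifold $M$ of dimension at least three is isospectral to arbitrarily small perturbations of itself with topology $M\#T$, for every $T$ that embeds in the ambient space. A generic surface can hide handles in this way if and only if its degree function has a saddle. When both manifolds are generic and have the same dimension, exactly one topological invariant survives: the eigenvalues of a single large sample determine the Euler characteristic, and the limiting spectrum determines nothing else about the topology.

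## 1 Introduction

A scanned shape often has the wrong topology, since two parts that nearly touch may be fused. Spectral methods are expected to tolerate such errors. Dey, Ranjan and Wang [5] confirmed this for the Gaussian-weighted graph Laplacian. They called two manifolds $\delta$-close if they differ by a small deformation together with arbitrary changes inside balls of radius $\delta$. For large samples of two such manifolds, they proved that *all* corresponding eigenvalues are close, with an error that vanishes with $\delta$.

In this paper, we fix the noise and the bandwidth and let the sample grow. Must the noise eventually show up in the spectrum? One might expect so. A new handle changes the degrees of points all over the manifold, and the limiting spectrum contains a whole probability distribution, which would have to be restored exactly.

**Related work.** The limit of the graph Laplacian at fixed bandwidth was studied by von Luxburg, Belkin and Bousquet [12]. They identified its essential spectrum with the range of the degree function. That most eigenvalues follow the degrees is also known for graphs sampled from graphons [18]. Stability estimates later than [5] appear in [1, 2, 6]. These are upper bounds, and do not decide whether the spectrum changes.

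On the inverse side, Pal [15] proved that the limiting *operator* determines the embedding up to rigid motion. We are given only eigenvalues. The Euler characteristic of a surface can be recovered from its Laplace–Beltrami spectrum [13], or from subgraph counts in a geometric graph of shrinking radius [9]. The link between critical points and singularities of a density of states goes back to Van Hove [17]; see [10] for arbitrary dimension.

Our construction borrows two ideas. One is Colin de Verdière's use of transversality to turn an approximate coincidence of finitely many eigenvalues into an exact one [3]. The other is the use of gradient fields to prescribe a Jacobian, as in Dacorogna and Moser [4].

**Contributions.** We show that a generic manifold, which we do not alter, is *exactly* isospectral to $\delta$-close manifolds carrying any prescribed connected summand. This holds at every bandwidth and in every codimension, once the dimension is at least three. For surfaces we give a necessary and sufficient condition for hiding handles. For example, a generic torus in $\mathbb R^3$ is isospectral to nearby surfaces of every higher genus, which is impossible for the Laplace–Beltrami operator [13].

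We also settle the case where both manifolds must be generic. The Euler characteristic is then audible, and no other topological invariant is. To our knowledge, no isospectral pair of different topological types was previously known for this operator.

## 2 Problem Formulation

**Weighted graph Laplace operator.** Unless stated otherwise, manifolds are smooth, compact, connected, without boundary, of dimension $k\ge2$, and embedded in $\mathbb R^d$. Spaces of embeddings carry the $C^\infty$ topology.

The bandwidth $t>0$ is arbitrary but fixed. We rescale $\mathbb R^d$ so that $4t=1$ and drop the constant factor used in [5]. For $P=\{p_1,\dots,p_n\}$ the operator is then
$$L_P\phi(p_i)=\frac1n\sum_{j}K(p_i,p_j)\big(\phi(p_i)-\phi(p_j)\big),\qquad K(x,y)=e^{-\|x-y\|^2}.$$
Its eigenvalues are $\lambda_1\le\dots\le\lambda_n$. Let $P$ and $Q$ consist of $n$ independent uniform points of $M$ and $N$. We call $M$ and $N$ *isospectral* if, almost surely,
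$$\max_{1\le i\le n}|\lambda_i(L_P)-\lambda_i(L_Q)|\longrightarrow0 .$$

**Degree function.** Write $K_x=K(x,\cdot)$ and $K\nu=\int K_x\,d\nu(x)$. Let $\mu$ be the normalized volume of $M$, and set $g=K\mu$, a function on $\mathbb R^d$. The *degree function* is $f=g|_M$. We put $m=\min f$ and $\sigma=f_*\mu$. We call $M$ *regular* if $f$ is a Morse function with distinct critical values.

**$\delta$-closeness.** We need the notion of [5] with only one anomalous region. There are regions in $M$ and in $N$ that lie in a common ball of radius $\delta$ and have volume ratio in $[1-\delta,1+\delta]$. Their complements are related by a diffeomorphism that moves points by at most $\delta$ and has Jacobian in $[1-\delta,1+\delta]$.

**High level framework.** We proceed in three steps.

*Step 1.* We show that the limiting spectrum consists of $\sigma$ and a list of outliers below $m$.

*Step 2.* We show that, for generic $M$, small smooth errors in these data can be corrected exactly by deforming $M$.

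*Step 3.* We insert topology whose singular contributions to $\sigma$ cancel, and remove the remaining error by a fixed point argument.

These steps give our two main results.

**THEOREM 2.1.** *Among the embeddings of any $k$-manifold in $\mathbb R^d$, there is an open dense set whose members $M$ have the following properties for every $\delta>0$.*

*(i) If $k\ge3$, then for every $k$-manifold $T$ that embeds in $\mathbb R^d$, some $N\cong M\#T$ is $\delta$-close and isospectral to $M$.*

*(ii) If $k=2$ and $f$ has a saddle, the same holds for every orientable surface $T$. If $f$ has no saddle, then $M$ is a sphere, and so is every surface isospectral to it.*

**THEOREM 2.2.** *(i) Regular embeddings are open and dense. There is a rule, depending only on $k$, that computes $\chi(M)$ from the eigenvalues of $L_P$ for every regular $M$, with probability $1-e^{-\Omega(\sqrt n)}$ once $n\ge n_0(M)$.*

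*(ii) Suppose that the $k$-manifolds $T_1,T_2$ embed in $\mathbb R^d$ and $\chi(T_1)=\chi(T_2)$. Let $\mathcal G_i$ be any residual set of embeddings of $T_i$. Then some member of $\mathcal G_1$ is isospectral to some member of $\mathcal G_2$.*

**Kernel space.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$ on $\mathbb R^d$, so that $h(x)=\langle h,K_x\rangle$. Its elements are real-analytic and vanish at infinity, and its norm controls each derivative uniformly.

## 3 Step 1: The Limiting Spectrum

### 3.1 Bulk and outliers

Consider $L_M\phi=f\phi-K(\phi\mu)$ on $L^2(\mu)$. Its spectrum below $m$ consists of isolated eigenvalues $0=\ell_1<\ell_2\le\cdots$, the *outliers*. If there are only $J$ of them, set $\ell_j=m$ for $j>J$. For $\lambda<m$, let $\beta_1(\lambda)\ge\beta_2(\lambda)\ge\cdots$ be the eigenvalues of
$$B(\lambda)=\int\frac{K_x\otimes K_x}{f(x)-\lambda}\,d\mu(x)\quad\text{on }\mathcal H.\tag{3.1}$$
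The following is the Birman–Schwinger principle.

**OBSERVATION 3.1.** *For $\lambda<m$, we have $\ell_j<\lambda$ if and only if $\beta_j(\lambda)>1$, and $\ell_j=\lambda$ if and only if $\beta_j(\lambda)=1$.*

*Proof.* Let $A:\mathcal H\to L^2(\mu)$ send $h$ to $(f-\lambda)^{-1/2}h$. Then $L_M-\lambda$ is congruent to $I-AA^*$, while $B(\lambda)=A^*A$. Each nonzero $\beta_j$ is continuous and strictly increasing. ■

**LEMMA 3.1.** *Two manifolds are isospectral if and only if they have the same $\sigma$ and the same outliers, with multiplicity.*

*Proof.* Let $\mu_n$ be the empirical measure of $P$. Write $L_P=D-W$, where $W_{ij}=K(p_i,p_j)/n$ and $D$ is diagonal with entries $K\mu_n(p_i)$. Sort these entries as $d_1\le\dots\le d_n$. Since $W$ is positive semidefinite with trace one, Weyl's inequalities give
$$\lambda_i\le d_i,\qquad \sum_i(d_i-\lambda_i)=1,\qquad \lambda_i\ge d_{i-r}-\tfrac1r\quad(i>r).\tag{3.2}$$
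Almost surely $K\mu_n\to g$ in $\mathcal H$. The support of $\sigma$ is an interval, so its quantile function $q$ is continuous on $[0,1]$ and $\max_i|d_i-q(i/n)|\to0$. Hence
$$\limsup_n\ \max_{i>r}|\lambda_i-q(i/n)|\le 1/r .$$

Observation 3.1 also applies to $\mu_n$, whose operator (3.1) converges in norm to $B(\lambda)$ by the law of large numbers. Together with $\lambda_j\le d_j\to m$, this gives $\lambda_j\to\ell_j$ for each fixed $j$. Letting $r\to\infty$, we find that the distance between the two spectra converges to
$$\max\Big\{\|q_M-q_N\|_\infty,\ \sup_j|\ell_j(M)-\ell_j(N)|\Big\}.\qquad■$$

We also need to count the outliers. Let $M$ be regular, with $f(x_0)=m$. If $k\ge3$, the integral (3.1) converges at $\lambda=m$ and defines $B(m)$. Then $J$ is the number of eigenvalues of $B(m)$ above $1$.

If $k=2$, define $B(m)$ by replacing $K_x$ with its projection onto $K_{x_0}^\perp$, which has norm $O(\|x-x_0\|)$. Split $\mathcal H=\mathbb RK_{x_0}\oplus K_{x_0}^\perp$ and let $\lambda\uparrow m$. The first diagonal block of $B(\lambda)$ diverges, the off-diagonal blocks stay bounded, and the last block tends to $B(m)$. So $J$ is one more than the number of eigenvalues of $B(m)$ above $1$.

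In both cases $J\le1+\operatorname{tr}B(m)$, so $J$ is finite and locally bounded in $M$.

### 3.2 Hearing the Euler characteristic

Let $w_p>0$ be the density of $\mu$ at a critical point $p$, in a Morse chart where $f=f(p)+\sum\pm x_j^2$. As $\tau\to+\infty$, stationary phase gives
$$\int e^{\mathrm i\tau f}d\mu=\Big(\frac\pi\tau\Big)^{k/2}e^{\mathrm i\pi k/4}\Big[\sum_pw_p(-\mathrm i)^{\operatorname{ind}p}e^{\mathrm i\tau f(p)}+O(1/\tau)\Big].\tag{3.3}$$
If the density is constant near each $p$ in its chart, the error decays faster than every power of $\tau$.

*Proof of Theorem 2.2(i).* Regularity is an open condition, and its density is proved in Appendix B. Set $\Lambda=n^{1/(2k+8)}$ and
$$A_n(s)=\frac{e^{-\mathrm i\pi k/4}}{\Lambda}\int_\Lambda^{2\Lambda}\Big(\frac\tau\pi\Big)^{k/2}\frac1n\sum_je^{\mathrm i\tau(\lambda_j-s)}\,d\tau .$$
Apply McDiarmid's inequality to $\|K\mu_n-g\|_{\mathcal H}$ and the Dvoretzky–Kiefer–Wolfowitz inequality to the values $f(p_i)$. With (3.2), they show that the eigenvalue distribution is within $1$-Wasserstein distance $O(n^{-1/4})$ of $\sigma$, with probability $1-e^{-\Omega(\sqrt n)}$. On this event, uniformly in $s$,
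$$A_n(s)=\sum_pw_p(-\mathrm i)^{\operatorname{ind}p}\int_1^2e^{\mathrm i\Lambda(f(p)-s)r}dr+O(1/\Lambda).$$

Select a maximizer of $|A_n|$ on $[0,1]$ and delete its open $\Lambda^{-1/4}$-neighborhood. Repeat while the maximum is at least $\Lambda^{-1/2}$. This threshold is reached only within $O(\Lambda^{-1/2})$ of a critical value, so for large $n$ we select exactly one point $s_p$ for each $p$. Maximality forces $\Lambda(f(p)-s_p)\to0$, and hence $A_n(s_p)^2\to w_p^2(-1)^{\operatorname{ind}p}$. The rule outputs $\sum_p\operatorname{sign}\operatorname{Re}\big(A_n(s_p)^2\big)=\chi(M)$. ■

## 4 Step 2: Correcting the Spectrum

Moving one part of $M$ changes $g$ everywhere. We handle this by treating the new function $G\in\mathcal H$ as a separate unknown.

Throughout, $C^{r,1/2}$ denotes the closure of the smooth functions in the Hölder norm. A function $\eta$ is *neutral* if it is a $C^{0,1/2}$ limit of smooth functions with $f_*(\eta\mu)=0$. We write $\nabla^\perp$ for the normal part of the ambient gradient and $H$ for the mean curvature vector. A vector field $U$ along $M$ changes volume at the rate $\operatorname{div}U=\operatorname{div}(U^{\rm tan})-H\cdot U$.

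Assume $\nabla g\ne0$ on $M$. For small $Z\in C^{1,1/2}(M,\mathbb R^d)$ and $G$ near $g$, define an embedding
$$u(x)=x+Z(x)+s(x)\nabla g(x),\quad\text{where the small number } s(x)\text{ solves }G(u(x))=g(x).\tag{4.1}$$
Let $J_u$ be its Jacobian. Define $B^u$ and $\beta^u_j$ as in Section 3.1, with $K_{u(x)}$ and $J_u\mu$ in place of $K_x$ and $\mu$. For neutral $\eta$, put
$$\Gamma(Z,G,\eta)=\Big(J_u-1-\eta,\ \ G-\int K_{u(x)}J_u\,d\mu,\ \ \big(\beta_j^u(\ell_j)-1\big)_{j=2}^J\Big).$$
This is a $C^1$ map into $C^{0,1/2}\times\mathcal H\times\mathbb R^{J-1}$ that vanishes at $(0,g,0)$. Its components control $\sigma$, the consistency of $G$ with $u(M)$, and the outliers. We call $M$ *good* if the following hold.

(G1) $M$ is regular.

(G2) $\nabla g\ne0$ on $M$, and each level of $f$ strictly between its extremes contains a noncritical point with $\nabla^\perp g\ne0$.

(G3) The outliers are simple, and $1$ is not an eigenvalue of $B(m)$.

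(G4) The derivative $D\Gamma$ at $(0,g,0)$ is onto.

**LEMMA 4.1.** *Good embeddings are open and dense.*

The proof is in Appendices A and B.

By (G2) and a partition of unity, each compact interval $I\subset(\min f,\max f)$ admits a smooth function $e_0$ such that $f_*(e_0\mu)$ has density $1$ on $I$. Its support can be chosen to avoid the critical points, the zeros of $\nabla^\perp g$, and any given finite set. For $r$ supported in $I$, we call $(r\circ f)e_0$ the *lift* of $r$. The lift, multiplied by $\mu$, pushes forward to $r(s)\,ds$.

**LEMMA 4.2.** *Let $M$ be good and let $F$ be a finite set of noncritical points. For small data $(e,h,b)$, the equation $\Gamma=(e,h,b)$ has a solution that is $C^1$ in the data and equals $(0,g,0)$ at zero. Moreover:*

*(a) If $e$ is smooth, so is $u$. If the data tend to zero, with $e\to0$ in $C^\infty$, then $u$ tends to the inclusion in $C^\infty$.*

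*(b) On a fixed neighborhood of $F$, the map $u$ is the restriction of an ambient analytic diffeomorphism $\Theta$ with $G\circ\Theta=g$. It depends continuously on the data, and $\Theta-\mathrm{id}$ is $O(\|(e,h,b)\|)$ in each $C^r$ norm.*

*Proof.* The compact set $F\cup\{\nabla^\perp g=0\}$ contains no critical point. Choose $I$ containing its image under $f$ in the interior, and choose $e_0$ vanishing near it. Take a cutoff $\rho$ that vanishes near this set, such that $1-\rho$ is supported in $f^{-1}(I)$, away from the critical points and from $\operatorname{supp}e_0$.

Let $\mathcal N\phi$ be the lift of the density of $f_*((1-\rho)\phi\mu)$. This operator is bounded on $C^{0,1/2}$ and preserves smoothness. Also $\mathcal N^2=0$, so $\mathrm{Id}-\mathcal N$ is invertible. For $p\in C^{2,1/2}(M)$, set
$$Z=\rho\Big(\nabla p-(\nabla p\cdot\nabla f)\frac{\nabla^\perp g}{\|\nabla^\perp g\|^2}\Big),\qquad \eta=\mathcal N\Delta p-(1-\rho)\Delta p .$$
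Then $\eta$ is neutral, $Z\cdot\nabla g=0$, and $\operatorname{div}Z=\rho\Delta p$ up to first order terms. Thus the first two components of $D\Gamma$, as an operator on $(p,G)$, equal
$$\operatorname{diag}\big((\mathrm{Id}-\mathcal N)\Delta,\ \mathrm{Id}\big)+\text{compact}.$$
This is Fredholm, so these variations span a closed subspace of finite codimension in the target of $\Gamma$.

Since $D\Gamma$ has dense range, finitely many pairs $(Z_i,\eta_i)$ span a complement. We may take $Z_i$ to be polynomial vector fields and $\eta_i$ smooth and neutral. Add $\sum c_i(Z_i,\eta_i)$ to $(Z,\eta)$. The derivative in $(p,G,c)$ is now onto with finite-dimensional kernel, and the inverse function theorem gives the solution.

Near $F$ the field $Z=\sum c_iZ_i$ is polynomial, so (4.1) makes sense for ambient points $x$. This proves (b).

For (a), the first equation reads
$$J_u-1+(1-\rho)\Delta p=e+\mathcal N\Delta p+\textstyle\sum c_i\eta_i .$$
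The left side is a smooth function of $(x,\nabla p,\nabla^2p)$ whose principal symbol is close to that of $\Delta$. A $C^{2,1/2}$ solution of such an elliptic equation is smooth wherever the right side is, with interior bounds [7, Ch. 17]. So $p$ is smooth off $\operatorname{supp}e_0$. It follows that $\mathcal N\Delta p$ is smooth, and hence so is $p$ everywhere. The bounds and interpolation give the convergence. ■

This proof used only (G1), (G2) and the density of the range of $D\Gamma$. It therefore shows that dense range implies (G4). It also applies with any finite list of $C^1$ functionals of $u$ as the last component.

## 5 Step 3: Inserting Topology

### 5.1 Patches

A *patch of type $T$* is a proper embedding $v$ of $X=\mathbb R^k\#T$ in $\mathbb R^d$ that equals the standard inclusion of $\mathbb R^k$ outside a compact set. We require its first coordinate $v_1$ to be a Morse function, and assign a *weight* $w_p>0$ to each critical point. If $T$ embeds in $\mathbb R^d$, a patch exists: translate $T$ away from $\mathbb R^k$, join the two by a thin tube, and perturb.

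Let $q_p$ be the standard quadratic form of index $\operatorname{ind}p$, and fix a bump function $\vartheta$ equal to $1$ near $0$. The *singular part* of the patch is the measure
$$\omega_X=\sum_pw_p\,\big(v_1(p)+q_p\big)_*\big(\vartheta(\|x\|)\,dx\big)$$
on $\mathbb R$. It depends only on the levels, indices and weights of the critical points. We first show that any weights can be realized.

**CLAIM 5.1.** *Let $\gamma_0$ be a constant metric on $\mathbb R^d$. For smooth metrics $\gamma$ near $\gamma_0$, there are embeddings $v_\gamma$ of $X$, continuous in $\gamma$ in $C^\infty$, with first coordinate $v_1$. They equal $v$ away from the critical points, and their $\gamma$-volume is $w_p\,dx$ in a fixed Morse chart around each $p$.*

*Proof.* Write $v=(v_1,v')$. Since $dv_1(p)=0$, the map $v'$ embeds a neighborhood of $p$. Replacing $v'$ by $v'\circ\psi$ therefore gives another embedding, whenever $\psi$ is a diffeomorphism supported in a small enough ball around $p$.

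Try $\psi=(\phi(x),x_2,\dots,x_k)$ with $\phi=0$ on $\{x_1=0\}$. The volume condition is a scalar first order equation for $\phi$. At $x=0$ it reads $C|\partial_1\phi|=w_p$ with $C>0$, so it can be solved locally for $\partial_1\phi>0$. The method of characteristics gives a smooth solution $\phi_\gamma$ on a fixed neighborhood, continuous in $\gamma$.

For $\gamma=\gamma_0$ the germ $\psi$ preserves orientation. By the disc theorem [16], it extends to a diffeomorphism supported in the ball. For nearby $\gamma$, add a cutoff of $\phi_\gamma-\phi_{\gamma_0}$ to its first coordinate. ■

The next lemma is the main construction. Given $s_0\in\mathbb R$, let $\omega^\varepsilon$ denote $\varepsilon^k$ times the image of a measure $\omega$ under $s\mapsto s_0+\varepsilon s$.

**LEMMA 5.1.** *Let $M$ be good, $o$ a noncritical point, $s_0=f(o)$, and $X$ a patch of type $T$. Let $\omega$ be a compactly supported signed measure of total mass zero. Assume one of the following.*

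*(1) $\omega-\omega_X$ has a smooth density.*

*(2) $k=2$, $\omega=0$, $f$ has a saddle at level $s_0$, and all critical points of $X$ are saddles at level $0$.*

*Then for every $\delta>0$ and all small $\varepsilon>0$, there is $N\cong M\#T$, $\delta$-close to $M$, with the same volume and outliers as $M$ and with $\sigma_N=\sigma+\omega^\varepsilon$.*

*Proof.* Choose an ambient chart $\Psi$ centered at $o$ that maps $\mathbb R^k$ to $M$ and satisfies $g\circ\Psi(z)=s_0+z_1$. For data $(e,h,b)$ in a small closed ball $\mathcal D$, take $u,G,\Theta$ from Lemma 4.2, with $o\in F$.

Pull back the Euclidean metric by $z\mapsto\Theta\Psi(\varepsilon z)$ and multiply it by $\varepsilon^{-2}\operatorname{vol}(M)^{-2/k}$. For small $\mathcal D$ and $\varepsilon$, the resulting metrics $\gamma$ are close to a fixed constant metric on any fixed ball, and form a precompact family in $C^\infty$. In the chart $\Theta\Psi(\varepsilon\,\cdot)$, the manifold $u(M)$ is the plane $\mathbb R^k$. Replace this plane by $v_\gamma(X)$ to obtain $N$, and let $\mu'=\operatorname{vol}_N/\operatorname{vol}(M)$.

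We now define new data $(e',h',b')$ that compensate for the patch.

*Case 1.* By Claim 5.1,
$$G_*\mu'=f_*(J_u\mu)+\omega^\varepsilon+\varepsilon^{k-1}r\Big(\frac{s-s_0}\varepsilon\Big)ds .$$
Here $r$ is smooth, supported in a fixed interval, continuous in the data, and bounded in $C^\infty$ uniformly in $\varepsilon$ and the data. Let $e'$ be minus the lift of the last density. Its $C^{0,1/2}$ norm is $O(\varepsilon^{k-3/2})$.

*Case 2.* Measure $s$ from $s_0$. The image of $\vartheta(\|x\|)dx$ under $x_1^2-x_2^2$ has density $-\log|s|$ plus a smooth function. So, with $w=\sum w_p$ and $r$ of the same kind as before, $G_*\mu'-f_*(J_u\mu)$ has density
$$\varepsilon\big[-w\,\vartheta(s/\varepsilon)\log|s/\varepsilon|+r(s/\varepsilon)\big].$$
Using a Morse chart at the saddle of $f$, fix a smooth $e_1$ such that $f_*(e_1\mu)$ has density $-\log|s|+r_1(s)$ with $r_1$ smooth. Let $-e'$ be the sum of $\varepsilon w\,\vartheta((f-s_0)/\varepsilon)\,e_1$ and the lift of
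$$\varepsilon\big[r(s/\varepsilon)+w\,\vartheta(s/\varepsilon)(\log\varepsilon-r_1(s))\big].$$
The norm of $e'$ is $O(\varepsilon^{1/2}|\log\varepsilon|)$.

In both cases $e'$ is smooth and
$$G_*\mu'=f_*\big((J_u-e')\mu\big)+\omega^\varepsilon.\tag{5.1}$$
Let $\beta_j'$ be the $j$-th eigenvalue of $\int K_z\otimes K_z\,(G(z)-\ell_j)^{-1}d\mu'(z)$, and set
$$h'=K\mu'-\int K_{u(x)}J_u\,d\mu,\qquad b_j'=\beta_j^u(\ell_j)-\beta_j' .$$
Both are $O(\varepsilon^k)$, since we changed a mass $O(\varepsilon^k)$ near the level $s_0>m$.

For small $\varepsilon$, the map $(e,h,b)\mapsto(e',h',b')$ is thus a continuous self-map of $\mathcal D$. Its image is precompact: for fixed $\varepsilon$ the functions $e'$ are bounded in $C^\infty$, and $K$ is a compact operator on measures supported in a fixed ball. Schauder's theorem gives a fixed point.

At the fixed point $N$ is smooth, by Lemma 4.2(a). The first equation of $\Gamma=(e',h',b')$ and (5.1) give $G_*\mu'=\sigma+\omega^\varepsilon$. In particular, $\mu'$ is the normalized volume of $N$. The second equation gives $G=K\mu'$, so $G|_N$ is the degree function of $N$. The third gives $\beta_j'=1$, so $\ell_j(N)=\ell_j$ for $2\le j\le J$.

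As $\varepsilon\to0$, the fixed point tends to zero. Hence $u$ tends to the inclusion in $C^1$, and the operator $B(m)$ of $N$ tends to that of $M$. By (G3), $N$ has no further outliers. Finally, a fixed small disc around $o$ serves as the anomalous region, so $N$ is $\delta$-close to $M$ for small $\varepsilon$. ■

### 5.2 Cancelling the singularities

For $0\le i<k$, there is a function $\phi$ on $\mathbb R^k$, equal to $x_1$ outside a compact set, with exactly two critical points. They are nondegenerate, of indices $i$ and $i+1$, and the first has the lower value [14, Lemma 8.2]. The map
$$x\mapsto(\phi(x),x_2,\dots,x_k,\ x_1-\phi(x),0,\dots,0)$$
is a patch. Dilating it and translating along $x_1$ puts its critical values at any two levels $a<a'$. Translating along $x_2$ makes it disjoint from the nontrivial part of a given patch. So we can add such a *cancelling pair* to any patch without changing its type.

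*Proof of Theorem 2.1.* Let $M$ be good.

(i) Take a patch of type $T$ with all weights $1$, and let $p$ be one of its critical points, of index $i$. Since $k\ge3$, there are four consecutive indices $j,\dots,j+3$ in $[0,k]$ that include $i$. Add cancelling pairs of indices $(j,j+1)$ and $(j+2,j+3)$ at the same two levels. Choose these levels so that the new points of indices $i$ and $i\pm2$ lie at the level of $p$. Give weight $2$ to the new point of index $i\pm2$, and weight $1$ to the other three.

Indices that differ by two contribute to (3.3) with opposite signs. The contributions are therefore proportional to $1+1-2$ at the level of $p$, and to $1-1$ at the other level. After we do this for each original $p$, the Fourier transform of $\omega_X$ decays faster than every power. Hence $\omega_X$ is smooth, and Lemma 5.1(1) applies with $\omega=0$.

(ii) We describe a patch in $\mathbb R^3$ by its slices $x_1=s$. Start with a straight line. At $s=0$, perform two band surgeries simultaneously, using bands on opposite sides of the line with interlaced feet. The result is again one embedded line, which we straighten by an isotopy. This patch has one handle, and its only critical points are two saddles at level $0$. Disjoint copies give any genus. If $f$ has a saddle, choose a noncritical point $o$ on its level and apply Lemma 5.1(2).

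If $f$ has no saddle, then $M$ is a sphere and $\sigma$ has bounded density. Let $N$ be any surface isospectral to $M$, with degree function $f_N$. Near a saddle $p$ of $f_N$, the set $\{|f_N-f_N(p)|<\varepsilon\}$ has area $\Omega(\varepsilon|\log\varepsilon|)$. Near a degenerate critical point, $f_N-f_N(p)=O(x_1^2+|x_2|^3)$ in suitable coordinates, so this area is $\Omega(\varepsilon^{5/6})$. Both contradict $\sigma_N=\sigma$. Thus all critical points of $f_N$ are nondegenerate extrema, and $N$ is a sphere. ■

### 5.3 Generic isospectral pairs

We use the stability of Morse functions with distinct critical values [8, Ch. III]. If $M$ is regular, each nearby embedding has a parametrization by $M$, close to the inclusion, in which its degree function is $\theta\circ f$. Here $\theta$ is a diffeomorphism of $\mathbb R$ close to the identity.

*Proof of Theorem 2.2(ii).* Take patches of types $T_1$ and $T_2$. Record their critical points as formal sums of symbols (level, index), modulo cancelling pairs. Two symbols of equal index are equivalent, since both cancel a common symbol of adjacent index at a sufficiently high or low level. Symbols of adjacent index are negatives of each other. The class of a patch is therefore determined by $\sum(-1)^{\operatorname{ind}p}=\chi(T)-\chi(S^k)$.

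So the two lists become equal after adding cancelling pairs. Perturb the levels in the same way on both patches to make them distinct, and use weight $1$ throughout. The singular parts now agree.

By Lemmas 4.1 and A.1, there is a good sphere $M$ with a wild point $y$, as defined in Appendix A. Choose $o\ne y$ on a noncritical level. Apply Lemma 5.1(1) to both patches, with the same $\omega$ and $\varepsilon$ and with $F=\{o,y\}$. This gives isospectral embeddings of $T_1$ and $T_2$.

For small $\varepsilon$ both are good. Indeed, (G1) and (G3) follow from the construction. Condition (G2) persists because $G$ is close to $g$ and $u$ is $C^1$-close to the inclusion. The point $u(y)$ is wild by Lemma 4.2(b), so Corollary A.1 gives (G4).

Let $\mathcal Z$ be the set of all isospectral pairs of good embeddings of $T_1,T_2$ whose critical points, ordered by value, have the same indices. It is nonempty. It is closed in an open set of pairs, so it is a Baire space. We claim that both projections of $\mathcal Z$ are open maps. The preimages of $\mathcal G_1$ and $\mathcal G_2$ are then residual in $\mathcal Z$, and so they meet.

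To prove the claim, let $(M_1,M_2)\in\mathcal Z$. By (3.3), their critical values agree. Let $M_1'$ be near $M_1$, with degree function $\theta\circ f_1$ and normalized volume $(1+e)\mu_1$. Use fixed cutoffs and Morse charts to copy the parts of $e\mu_1$ near the critical points to $M_2$, and lift the pushforward of the remaining part. This gives a $C^\infty$-small function $e'$ with $(f_2)_*(e'\mu_2)=(f_1)_*(e\mu_1)$.

On $M_2$, replace the right side of $G(u(x))=g(x)$ by $\theta(g(x))$, and replace the $\ell_j$ by the outliers of $M_1'$. This perturbs $\Gamma$ slightly in $C^1$. So the proof of Lemma 4.2 still solves $\Gamma=(e',0,0)$, with $u$ close to the inclusion in $C^\infty$. By Lemma 3.1 and (G3), the pair $(M_1',u(M_2))$ lies in $\mathcal Z$. The other projection is symmetric. ■

## 6 Discussions

**How the two theorems fit together.** If the noise in Theorem 2.1 changes $\chi$, then $N$ cannot be regular. Our construction hides it by placing critical points at equal levels. Conversely, if two regular manifolds have different Euler characteristics, their limiting spectral distance is positive, however small the noise and however large the bandwidth.

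**Dependency on parameters.** The manifold $N$ is constructed for one bandwidth. Isospectrality concerns the limit $n\to\infty$, and we do not claim that the finite-sample spectra have the same law. The threshold $n_0(M)$ depends on the weights and the separation of the critical values, among other things.

**Future directions.** It is natural to ask whether noise can be hidden at several bandwidths at once, and how many samples are needed to hear a generic handle of size $\delta$.

## A Wild Points

An obstruction to (G4) forces $M$ to satisfy an analytic differential equation. We exclude this by a transcendence condition, in the spirit of [11]. Call $y\in M$ *wild* if:

(W1) $y$ is not critical for $f$, and is the unique and nondegenerate maximum on $M$ of some linear function.

(W2) No nonzero real-analytic germ on the space of $4$-jets of $k$-submanifolds, based at the jet of $M$ at $y$, vanishes along $M$ near $y$.

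Condition (W1) is open in both $y$ and $M$. It implies $\nabla^\perp g(y)\ne0$, because $g$ has negative derivative at $y$ along the gradient of the linear function. Condition (W2) is invariant under ambient analytic diffeomorphisms.

**LEMMA A.1.** *An arbitrarily small perturbation of any embedding produces a point satisfying (W2). If the embedding is regular, the point can be taken wild.*

*Proof.* A farthest point of $M$ from the origin is a unique nondegenerate maximum of a linear function, and so are its neighbors. If $M$ is regular, choose a noncritical one. Near the chosen point, write $M$ as a graph over a neighborhood of $0\in\mathbb R^k$. After a small perturbation it is the graph of some $\pi_0\in\mathcal P$, where $\mathcal P\cong\mathbb R^r$ is the space of polynomial maps of degree at most $D$, and $D\ge4$.

Choose disjoint balls shrinking to $0$. Using cutoffs, replace $\pi_0$ by $\pi_0+\pi_j$ on the middle half of the $j$-th ball. If $\pi_j\to0$ fast enough, this perturbation is smooth and small. We take the coordinates of $\pi_j$ positive, with $\pi_{j,i+1}\le(\pi_{j,i})^j$. Then every nonzero analytic germ $\Phi$ at $0\in\mathcal P$ satisfies $|\Phi(\pi_j)|\ge(\pi_{j,r})^b$ for some $b$ and all large $j$. To see this, factor out the largest power of the last coordinate and use induction on $r$.

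Suppose a germ $E$ vanishes along the new manifold. Evaluate $E$ on the $4$-jet of $\pi_0+\pi$ at $x$, obtaining an analytic function of $(x,\pi)$. For $\pi=\pi_j$ with $j$ large, it vanishes on a ball of values of $x$, and hence for all $x$ near $0$. By the previous paragraph it vanishes identically. These jets fill a neighborhood, so $E=0$. ■

**LEMMA A.2.** *Suppose that $M$ satisfies (G1) and (G2) and has a wild point $y$. Let $\lambda_1,\dots,\lambda_r\in(0,m]$ be distinct, and let $a_j,a_j'$ be nonzero fixed vectors of $B(\lambda_j)$. Replace the last component of $\Gamma$ by the functionals $b_j(u)=\langle(B^u(\lambda_j)-B(\lambda_j))a_j,a_j'\rangle$. Then $D\Gamma$ has dense range.*

*Proof.* Let $(\zeta,-h,c)$ annihilate the range. We show that it is zero. The distribution $\zeta$ kills all smooth neutral functions. For a smooth field $U$ along $M$, put
$$\mathcal L(U)=\langle\zeta,\operatorname{div}U\rangle+\int(U\cdot\nabla h+h\operatorname{div}U)\,d\mu+\sum_jc_j\,Db_j(U).$$
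Linearizing (4.1) shows that
$$\mathcal L(U)=\langle h,\dot G\rangle\quad\text{whenever }\dot G\in\mathcal H\text{ and }U\cdot\nabla g=-\dot G\text{ on }M.\tag{A.1}$$
Taking $\dot G=K_z$ gives $h=K\nu$, where $\nu$ is the distribution $\phi\mapsto\mathcal L(-\phi\nabla g/\|\nabla g\|^2)$ on $M$. Likewise, $B(\lambda_j)a_j=a_j$ gives $a_j=K\nu_j$, for a measure $\nu_j$ on $M$ that equals $a_j\mu/(f-\lambda_j)$ near $y$. The same holds for $a_j'$. Set
$$R=h+\sum_j\frac{c_ja_ja_j'}{g-\lambda_j}.$$

*Part 1: $dR\wedge dg=0$.* In a box around $y$ with $f$ as a coordinate, $\zeta=\varphi(f)$ for a distribution $\varphi$ of one variable. For $U\perp\nabla g$ supported in this box, (A.1) says
$$\langle\varphi(f),\operatorname{div}U\rangle+\int(U\cdot\nabla R+R\operatorname{div}U)\,d\mu=0 .$$
Since $\nabla f\ne0$, the normal part of such a $U$ is arbitrary. Integration by parts gives
$$\nabla^\perp R+\varphi'(f)\nabla^\perp g=(R+\varphi(f))H .$$
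Let $\mathbf n$ be the normal projection of the constant vector $\nabla^\perp g(y)$. Put $A=\mathbf n\cdot\nabla R$, $C=\mathbf n\cdot\nabla g$ and $\kappa=\mathbf n\cdot H$. Near $y$ we have $C>0$ and
$$(A-R\kappa)+\varphi'(f)\,C-\varphi(f)\,\kappa=0.\tag{A.2}$$
Averaging over the levels of $f$ gives a nonsingular linear ODE for $\varphi$, so $\varphi$ is smooth.

Use graph coordinates with $\partial_1f\ne0$, and let $Y=(\partial_if)\partial_1-(\partial_1f)\partial_i$ for any $i\ge2$. Since $Yf=0$, the Wronskian of $A-R\kappa$, $C$, $\kappa$ along $Y$ vanishes. It is an analytic function of the $4$-jet of $M$, so by (W2) it vanishes on all nearby $4$-jets.

Fourth derivatives enter only through $Y^2\kappa$, which can be varied freely over a fixed $3$-jet. Its coefficient must therefore vanish:
$$A\,(YC)-C\,(YA)+C\kappa\,(YR)=0\quad\text{on all nearby $2$-jets}.$$
Add a multiple of $df\otimes df\;\mathbf n$ to the second fundamental form. This changes $\kappa$. It leaves the other quantities unchanged, because $df(Y)=0$. Hence $YR=0$ on all nearby $1$-jets. As the tangent plane varies, the fields $Y$ span the hyperplane orthogonal to $\nabla g$. So $dR\wedge dg=0$ near $y$ in $\mathbb R^d$.

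*Part 2: separating the terms.* Let $\mathbb F$ be the field of quotients of entire functions of exponential type on $\mathbb C^d$. Each of $g,h,a_j,a_j'$ is $e^{-z\cdot z}$ times an entire function of exponential type.

The function $e^{-z\cdot z}$, and hence $g$, is transcendental over $\mathbb F$. Otherwise, the lowest nonzero coefficient of a polynomial relation, cleared of denominators, would have exponential type and Gaussian decay on $\mathbb R^d$. By the Phragmén–Lindelöf principle, such a function is zero.

The functions $S_0=h/g$ and $S_j=c_ja_ja_j'/g^2$ lie in $\mathbb F$, as do the coefficients of $dg/g$. Part 1 reads
$$g\;dS_0\wedge\frac{dg}g+\sum_{j\ge1}\frac{g^2}{g-\lambda_j}\;dS_j\wedge\frac{dg}g=0 .$$
The rational functions $x$ and $x^2/(x-\lambda_j)$ are linearly independent over $\mathbb F$. Thus $dS_j\wedge dg=0$ on $\mathbb R^d$ for every $j\ge0$.

*Part 3: $c=0$.* Far from $M$, the function $g$ decreases strictly along rays from the origin. Its low level sets are therefore connected radial graphs, and each $S_j$ is constant on them. So all limits of $S_j$ along such rays coincide.

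For $x\in M$ near $y$, choose $\xi$ such that $x$ is the unique maximizer of $x'\mapsto\xi\cdot x'$ on $M$. As $s\to\infty$, the weight $K_{s\xi}/g(s\xi)$ concentrates at $x$. Away from $x$, it is exponentially small with all its derivatives. Hence, if a distribution $\nu'$ on $M$ equals $\phi\mu$ near $x$ with $\phi$ continuous, then
$$K\nu'(s\xi)/g(s\xi)\longrightarrow\phi(x).\tag{A.3}$$
Applied to $S_j$, this shows that $c_ja_ja_j'=C_j(g-\lambda_j)^2$ on $M$ near $y$, for a constant $C_j$. By (W2) and analyticity, the identity holds on $\mathbb R^d$. At infinity it gives $C_j\lambda_j^2=0$. Since $a_ja_j'\not\equiv0$, we obtain $c_j=0$.

*Part 4: $h=0$ and $\zeta=0$.* Now $R=h=\psi(g)$ near $y$ for some smooth $\psi$. With $\Phi=\psi+\varphi$, equation (A.2) becomes $\Phi'(f)\,C=\Phi(f)\,\kappa$. If $\Phi(f(y))\ne0$, then $Y(\kappa/C)=0$ near $y$. This is a nontrivial condition on $3$-jets, contrary to (W2). So $\Phi(f(y))=0$, and uniqueness for linear ODEs gives $\Phi\equiv0$.

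Thus $\zeta=-h$ near $y$, and consequently $\nu=-\psi'(f)\mu$ there. By (A.3), the numbers $-\psi'(f(x))$ are limits of $S_0$ along rays. So $\psi'$ is a constant $\theta$, and these limits equal $-\theta$. On the other hand, analyticity and decay at infinity give $h=\theta g$, that is, $S_0\equiv\theta$. Hence $\theta=0$ and $h=0$.

Since $K$ is injective on compactly supported distributions, $\nu=0$. Together with (A.1), this gives $\langle\zeta,\operatorname{div}U\rangle=0$ for every smooth $U$. So $\zeta$ is constant, and it vanishes near $y$. ■

The derivative of a simple eigenvalue $\beta_j^u(\ell_j)$ is that of $\langle B^u(\ell_j)a_j,a_j\rangle$, where $a_j$ is a unit eigenvector. The remark after Lemma 4.2 therefore gives:

**COROLLARY A.1.** *A manifold that satisfies (G1)–(G3) and has a wild point is good.*

## B Proof of Lemma 4.1

**Openness.** Condition (G1) is open. So is (G2), since it holds automatically on levels near the extremes and the remaining levels form a compact set. Parametrize nearby embeddings as in Section 5.3. The outliers and $B(m)$ vary continuously, so (G3) is open. Identify a function $\eta$ with the measure $\eta\mu$. The neutral measures for $f$ and for $\theta\circ f$ coincide, so $D\Gamma$ acts between fixed Banach spaces and varies continuously in norm. Surjectivity is then an open condition.

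**Density of (G1) and (G2).** If $M$ moves with velocity $U$, then
$$\dot g(z)=\int U\cdot\big(\nabla^\perp K_z-(K_z-g(z))H\big)\,d\mu.\tag{B.1}$$
By Lemma A.1, assume that (W2) holds at some point. Fix $z\in M$, and let $\Phi$ be the derivative of $K_z-g(z)$ with respect to $z$ in any nonzero direction. The equation $\nabla^\perp\Phi=\Phi H$ is a nontrivial analytic condition on $2$-jets, so it fails on an open subset of $M$. Hence fields $U$ that vanish near $z$ can change $\nabla g(z)$ in every direction. By compactness, finitely many fields suffice for all $z$. Since $d>k$, parametric transversality gives nearby embeddings on which $\nabla g\ne0$.

A field with prescribed jets at finitely many points can have arbitrarily small $L^1$ norm. By (B.1), its effect on any finite number of derivatives of $g$ is then arbitrarily small. So we may keep $g$ frozen when checking transversality of conditions on jets. With $g$ frozen and $\nabla g\ne0$, the jets of $f$ at finitely many points can be varied freely. This gives (G1).

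Now consider a point where $\nabla^\perp g=0$. It is noncritical. Define $Y$ and $C$ near it as in Appendix A, starting from any nonzero normal vector. The top order part of $Y^jC$ is a derivative of order $j+1$ of the graph function, taken $j$ times along $Y$ and once along $\nabla f$. So $C,YC,\dots,Y^kC$ are $k+1$ independent functions of the jet, and generically they have no common zero.

Finitely many such neighborhoods cover $\{\nabla^\perp g=0\}$. After a small perturbation, therefore, this set contains no open piece of a level of $f$. Each intermediate level contains a noncritical point, since finitely many points cannot separate $M$. This gives (G2).

**Density of (G3) and (G4).** Take any nonempty open set of embeddings on which (G1) and (G2) hold and $J$ is bounded. Choose $M$ in it with the largest number of distinct outliers. This number is lower semicontinuous, so by Lemma A.1 we may assume that $M$ has a wild point. By Corollary A.1, it suffices to show that $M$ satisfies (G3).

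Let $a,a'$ be nonzero fixed vectors of $B(\lambda)$, where $\lambda\in(0,m]$. Lemma A.2 and the proof of Lemma 4.2 give smooth manifolds $M_s\to M$ with the same degree function in their parametrization by $M$. Their operators $B_s$ are $C^1$ in $s$ and satisfy
$$\langle(B_s(\lambda)-B(\lambda))a,a'\rangle=s .$$

Suppose that $\lambda$ is a multiple outlier. Choose $a,a'$ with $\langle\partial_\lambda B(\lambda)a,a'\rangle=0$. By maximality, $\lambda$ moves to a single outlier $\lambda(s)$ of the same multiplicity. So there are fixed vectors $a_s\to a$ of $B_s(\lambda(s))$. For each fixed vector $b$ of $B(\lambda)$,
$$\big\langle\big(B_s(\lambda(s))-B(\lambda)\big)a_s,\,b\big\rangle=0 .$$
Taking $b=a$ gives $\lambda(s)-\lambda=O(s)$, because $\langle\partial_\lambda B(\lambda)a,a\rangle>0$. Taking $b=a'$ then gives $s+o(s)=0$, a contradiction.

Finally, suppose that $B(m)$ has a nonzero fixed vector $a$, and take $\lambda=m$ and $a'=a$. For small $s>0$, the form $B_s(m)-\mathrm{Id}$ is positive definite on the span of $a$ and the eigenvectors of $B(m)$ with eigenvalue above $1$. So $M_s$ has an additional outlier. It tends to $m$ as $s\to0$, and is therefore distinct from the others. This again contradicts maximality. ■
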